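# Fast decoding with a nearly optimal number of tests for small-error non-adaptive group testing with inhibitors and other item types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing with inhibitors, the known schemes that decode in time sublinear in the number $n$ of items use more tests than the best schemes that scan all items. We study how many extra tests are needed when a small error probability is allowed. In our setting the items have a bounded number of types, and an outcome is an arbitrary random function of the numbers of active items of each type in the pool.

Suppose that $T$ non-adaptive tests classify all items with error probability $\delta\le1/3$ when computation is unlimited. We show that $O(T\log^6T)$ randomized non-adaptive tests then suffice with error probability $1/T$, and with decoding time polynomial in $T$ and in the number of possible outcomes.

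Suppose further that outcomes are binary, that defectives never lower and inhibitors never raise the probability of a positive outcome, and that $\log T=o((\log n)^{1/8})$. Then, for these two types and every fixed $\varepsilon>0$, $(1+\varepsilon)T/(1-\delta)$ tests suffice for large $n$. In this range, sublinear decoding therefore approaches the optimal leading constant for every such inhibition rule.

## I. Introduction

Group testing, which goes back to Dorfman [1], locates a few defective items in a large population by testing pools of items. It is *non-adaptive* if all pools are chosen before any outcome is seen. Farach et al. [2] added *inhibitors*, which hide the defectives that share a pool with them. In their model of group testing with inhibitors (GTI), a pool is positive exactly when it has a defective and no inhibitor.

Consider classifying $n$ items of which at most $d$ are defectives and at most $h$ are inhibitors. The deterministic scheme of Chang et al. [3] and the randomized scheme of Ganesan et al. [4] both inspect every item while decoding. Bui et al. [5] reduced the decoding time to a polynomial in $d$, $h$, $\log n$ and the number of errors, at the cost of more tests. They left open the model in which inhibitors act in bundles. Later work [6] lists many further rules, with thresholds, bundles and hybrid items.

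Results for general rules fall into two groups. Malyutov [7] and Scarlett and Cevher [8] bound the number of tests by mutual informations, but decode by exhaustive search. Efficient decoders are tied to the form of the rule. Cheng et al. [9] treat monotone rules with one type of defective, in time linear in $n$. Sublinear decoders with an order-optimal number of tests are known for classical group testing [10]–[12]. Spatially coupled designs reach sharp constants in time $\mathrm{poly}(n)$ for classical and threshold testing [13], [14].

### A. Problem definition

We consider all of these rules at once, provided that the number of item types is bounded.

**Problem 1.** Suppose that $T$ non-adaptive tests suffice when decoding time is unlimited. Do nearly $T$ tests suffice when decoding, and generating a column of the measurement matrix, must take time $\mathrm{poly}(T)$?

**Problem 2.** With defectives and inhibitors in a very large population, can this be done without increasing the leading constant in the number of tests?

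### B. Problem model

Fix an integer $c\ge1$. Each item is *negative* (type $0$) or *active* (one of the types $1,\dots,c$). A *labelling* is a vector $\mathbf x\in\{0,\dots,c\}^n$. Its *profile* $\kappa=(k_1,\dots,k_c)$ counts the items of each active type. A *model* has three parts.

- A finite set $\mathcal K$ of admissible profiles. We put $k=\max_{\kappa\in\mathcal K}\sum_ik_i$ and assume $1\le k\le n/2$. A labelling is admissible if its profile is.
- A channel $W$ with a finite output alphabet $\mathcal Y$. A pool with $a_i$ items of type $i$, for $1\le i\le c$, has outcome $y$ with probability $W(y\mid\kappa,a)$. Outcomes are independent given the pools and the labelling.
- A group $\Gamma$ of permutations of the active types that preserve $\mathcal K$ and $W$. Labellings related by $\Gamma$ are *equivalent*. Usually $\Gamma$ is trivial.

A *scheme* is a possibly random $t\times n$ binary matrix, whose rows are the pools, together with a decoder. The decoder knows the model but not the profile. The scheme has *error* $\delta$ if, for every admissible $\mathbf x$, the decoder lists the active items and types of a labelling equivalent to $\mathbf x$ with probability at least $1-\delta$.

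An *inhibitor rule* is a model with $c=2$ and $\mathcal Y=\{0,1\}$ in which $W(1\mid\kappa,a_1,a_2)$ is nondecreasing in $a_1$ and nonincreasing in $a_2$. GTI is an inhibitor rule. So are its versions with thresholds, with inhibitors of finite strength, and with outcomes flipped with probability below $1/2$.

The general model also covers a bounded number of defective and inhibitory bundles, which may overlap and have unknown sizes. There the type of an item is the set of bundles that contain it, and $\Gamma$ renames bundles of the same kind.

We need one more quantity. For $\kappa\in\mathcal K$, let $V$ be a set of active items with profile $\kappa$. Draw $p$ from a law $\mu$ on $[0,1]$. Given $p$, let $(\xi_u)_{u\in V}$ be independent Bernoulli$(p)$ bits, and let $Y$ be the outcome of the pool $\{u:\xi_u=1\}$. Define, in nats,
$$
F(S)=I(\xi_S;Y\mid\xi_{V\setminus S},p),\qquad R=\max_\mu\ \min_{\kappa\in\mathcal K,\ \emptyset\ne S\subseteq V}\frac{F(S)}{|S|}.\tag{1}
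$$
We call $R$ the *capacity* of the model. Quantities of this form appear in [7], [8]. Note that $R\le\ln2$.

### C. Our contributions

**Overview.** Our first result answers Problem 1 for every model. Implied constants, including exponents, depend only on $c$ and $\varepsilon$. In particular, $k$, $\mathcal K$ and $W$ may vary arbitrarily with $n$.

**Theorem 1.** *For every $c\ge1$ and $\varepsilon>0$ there is an integer $A$ such that the following holds for all sufficiently large $T$. Put $N=\min\{n,T^A\}$. Suppose that a model with $c$ active types has a scheme for $n$ items with $T$ tests and error $\delta\le1/3$. Suppose that it also has a scheme for $N$ items with $T_0\le T$ tests and error $1/3$. Then it has a randomized non-adaptive scheme for $n$ items with error $1/T$ and*
$$
t\le\frac{(1+\varepsilon)T}{1-\delta}+O\!\left(\frac{T\log^3T}{\log n}+T_0\log^6T\right)
$$
*tests. Decoding takes time $|\mathcal Y|T^{O(1)}$. Each column is generated in time $T^{O(1)}$ from a random table of size $T^{O(1)}$. One may always take $T_0=T$, which gives $t=O(T\log^6T)$.*

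For inhibitor rules we bound $T_0$ and obtain the leading constant.

**Theorem 2.** *If the model is an inhibitor rule, or if $c=1$, the conclusion of Theorem 1 holds with*
$$
t\le\frac{(1+\varepsilon)T}{1-\delta}+O\!\left(\frac{T\log^8T}{\log n}\right).
$$

**Corollary 1.** *Take a sequence of models as in Theorem 2, with $n\to\infty$, $R>0$ and $\log(1/R)=o((\log n)^{1/8})$. Every non-adaptive scheme with vanishing error has at least $(1-o(1))(\ln n)/R$ tests. For every fixed $\varepsilon>0$, $(1+\varepsilon)(\ln n)/R$ tests suffice for large $n$, with vanishing error and decoding time $\mathrm{poly}(\log n,1/R,|\mathcal Y|)$.*

For example, consider GTI with between $1$ and $d$ defectives, at most $h$ inhibitors, and a fixed flip probability below $1/2$. By [4] and repetition of tests, the optimal $T$ is $\mathrm{poly}(d,h,\log n)$. Theorem 2 therefore answers Problem 2, up to the factor $1+\varepsilon$, whenever $\log(d+h)=o((\log n)^{1/8})$. This includes all $d$ and $h$ that are polylogarithmic in $n$.

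Running times count arithmetic operations, including logarithms, with the table of $W$ given. Two distributions of pool sizes are fixed in advance as part of the scheme. We do not bound the time needed to find them.

**Techniques.** We hash the items into $N$ buckets. One set of tests classifies the buckets, and a second set reads the name of the active item in each active bucket. This division follows bit-mixing coding [15]; see also [12].

The first set consists of pools that share a common base. Such pools resemble the reference groups of [16] and the correlated queries of [17]. Our main step, Lemma 3, shows that if *any* scheme can classify the items, then these pools reveal a difference between two individual items.

The second set is a multiple-access code. It uses concatenation [18] and staggered decoding in the style of [19], [20] and of spatial coupling [13]. Its encoder does not know the types, so the decoder chooses the order of decoding. We show that the decoder never stalls, using the multilinear extension of a submodular function [21].

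**Comparison.** Table I lists the closest results. Our guarantee concerns small error probability and random noise. It does not replace the zero-error guarantees of [3], [5] against $e$ adversarial errors. For the particular rules that they treat, [9]–[14] also give sharper bounds than ours when $k$ is large. To our knowledge, no earlier efficient decoder is near-optimal for arbitrary rules with several types, and no earlier sublinear decoder approaches the optimal constant for GTI.

*Table I. Comparison with existing schemes. Here $\lambda=(d+h)\ln n/\mathsf W((d+h)\ln n)+2e+1$, where $\mathsf W$ is the Lambert function. In the last two rows, $T$ is the number of tests of any scheme with vanishing error.*

| Scheme | Model | Error | Number of tests $t$ | Decoding time |
|---|---|---|---|---|
| Chang et al. [3] | GTI, $e$ errors | zero | $O(e(d+h)^3\log n)$ | $O(tn)$ |
| Bui et al. [5] | GTI, $e$ errors | zero | $\Theta(\lambda^3\log n)$ | $\mathrm{poly}(t)$ |
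| Ganesan et al. [4] | noiseless GTI | small | $O((d+h^2)\log n)$ | $O(tn)$ |
| Scarlett and Cevher [8] | general channel | small | mutual information bounds | exhaustive search |
| Cheng et al. [9] | one type, monotone | small | order-optimal for noisy rules | $O(tn)$ |
| **Theorem 1** | any model, $c$ fixed | small | $O(T\log^6T)$ | $\mathrm{poly}(T,\lvert\mathcal Y\rvert)$ |
| **Theorem 2** | any inhibitor rule, $\log T=o(\log^{1/8}n)$ | small | $(1+\varepsilon)T$ | $\mathrm{poly}(T)$ |

## II. Preliminaries

We use the following notation.

- $[N]=\{1,\dots,N\}$ and $L=\ln T$.
- $\mathrm{hel}(P,P')=\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2$ for nonnegative vectors $P$ and $P'$.
- $A_1,A_2,\dots$ are sufficiently large constants that depend on $c$ and $\varepsilon$.

### A. Hellinger distance

On probability distributions, $\mathrm{hel}$ is jointly convex and subadditive over products. Its square root is a metric, and is at least the total variation distance. We also use the Bhattacharyya bound. Given $m$ independent samples from $P$, the likelihood under $P'$ is at least that under $P$ with probability at most $\exp(-m\,\mathrm{hel}(P,P')/2)$.

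The following estimates are standard. We include a proof.

**Lemma 1.** *Let $U$ take at most $M$ values, and let $U'$ be an independent copy of $U$. Let $P_u$ be the law of $Y$ given $U=u$, let $\bar P$ be the law of $Y$, and put $\iota=\ln(P_U(Y)/\bar P(Y))$. For $0<\eta\le1/2$, with absolute implied constants,*
$$
I(U;Y)\le O(\ln(M/\eta))\,\mathbb E\,\mathrm{hel}(P_U,P_{U'})+\eta,\tag{2}
$$
$$
\mathbb E\,\iota^2\le O(\ln(M/\eta))\,I(U;Y)+\eta.\tag{3}
$$
*If $U$ is uniform, then $I(U;Y)\le(2+\ln M)\,\mathbb E\,\mathrm{hel}(P_U,P_{U'})$.*

*Proof.* Put $\psi(z)=z\ln z-z+1$. For $\beta\ge1$ and $0\le z\le\beta$,
$$
\psi(z)\le(2+\ln\beta)(\sqrt z-1)^2,\qquad z\ln^2z\le(2+\ln\beta)\psi(z).
$$
Both are equalities at $z=1$, and follow by comparing derivatives on either side of $1$.

Let $\alpha_u=\Pr[U=u]$ and $c_u=2+\ln(1/\alpha_u)$. Take $z=P_u(y)/\bar P(y)\le1/\alpha_u$ and average over $y\sim\bar P$. This gives
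$$
\mathrm{KL}(P_u\|\bar P)\le c_u\,\mathrm{hel}(P_u,\bar P),\qquad \mathbb E[\iota^2\mid U=u]\le c_u\,\mathrm{KL}(P_u\|\bar P).
$$
Convexity gives $\mathrm{hel}(P_u,\bar P)\le\mathbb E\,\mathrm{hel}(P_u,P_{U'})$, which settles the uniform case.

In general $\mathrm{KL}(P_u\|\bar P)\le c_u$. So a value $u$ contributes at most $\alpha_uc_u^2\le6\sqrt{\alpha_u}$ to the left side of (2) or (3). The values with $\alpha_u<(\eta/(6M))^2$ contribute at most $\eta$ in total. All other values have $c_u=O(\ln(M/\eta))$. ∎

### B. Reed–Solomon codes

For $1\le r'\le r\le q$, a Reed–Solomon code over $\mathbb F_q$ with length $r$ and dimension $r'$ has minimum distance $r-r'+1$. It can be encoded in polynomial time. It can also be decoded in polynomial time from any number of errors below half that distance.

### C. Bounds that hold for every scheme

**Lemma 2.** *Suppose that a scheme for $n$ items has $T\ge2$ tests and error $\delta\le1/3$. Then $k$ and $\ln n$ are $O(T\log T)$, and*
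$$
TR\ge(1-\delta-k^2/n)\ln n-\ln(2k).\tag{4}
$$

*Proof.* Choose a uniformly random labelling whose profile is a fixed admissible one with $k$ active items. An outcome depends on it only through a count vector with at most $(k+1)^c$ values. Fano's inequality gives
$$
\tfrac23\ln\tbinom nk-\ln2\le cT\ln(k+1).
$$
The first claim follows from $\binom nk\ge\max\{n,2^k\}$.

For (4), let $\mu$ be the law of $|Q|/n$ for a uniformly chosen pool $Q$ of the scheme. Fix $\kappa$ and a nonempty $S\subseteq V$. Place the members of $V$ at independent uniform positions $J_u\in[n]$, and generate outcomes by counting with multiplicity.

We may assume that the decoder lists at most $k$ items. With probability at least $1-\delta-k^2/n$, its list contains every $J_u$. Fano's inequality for lists now gives
$$
|S|\big((1-\delta-k^2/n)\ln n-\ln(2k)\big)\le I(J_S;\text{outcomes}\mid J_{V\setminus S},\text{matrix})\le T\,F(S).
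$$
The last step uses the conditional independence of the outcomes. It also uses that, for a fixed pool $Q$, the indicators of $J_u\in Q$ are independent Bernoulli$(|Q|/n)$ bits. ∎

In view of Lemma 2, Sections III–V assume that $T$ is large and that
$$
k+1\le T^2,\qquad\ln n\le T^2,\qquad 2k\le N\le T^A.\tag{5}
$$

## III. Pools with a common base

In this section and the next, the population is $[N]$. We fix a *reference scheme* for it with $T_0\le T$ tests and error $1/3$. After a uniformly random permutation of its columns, each of its pools is uniformly distributed given its size. Let $\nu$ be the law of the size of a uniformly chosen pool.

**Definition 1.** A *batch* of length $m$ is generated as follows.

1. Draw $\ell\sim\nu$ and put $\ell'=\min\{\ell,N-\ell\}$.
2. Draw $j\in[N]$ with probability proportional to $1/j$. If $j>\ell'$, the batch is *void* and its tests are unused.
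3. Draw a uniform *base* $Z\subseteq[N]$ of size $\ell'-j$.
4. Independently for each of the $m$ tests, draw a uniform $j$-subset $B$ of $[N]\setminus Z$ and put $X=Z\cup B$. The pool is $X$ if $\ell\le N/2$, and $[N]\setminus X$ otherwise.

We write $\omega=(\ell,j,Z)$.

**Definition 2.** Fix an admissible labelling $\mathbf x$. A *grouping* is a partition $\Pi$ of $[N]$ in which items of the same type lie in the same class. The *excess* $\mathrm{ex}(C)$ of a class $C$ is $|C|$ minus the number of items of its most frequent type. We put $\mathrm{ex}(\Pi)=\sum_{C\in\Pi}\mathrm{ex}(C)$.

A grouping represents partial knowledge of $\mathbf x$. A decoder that knows $\Pi$ can compute $b(X)=(|X\cap C|)_{C\in\Pi}$ for every test. For items $u,v\notin Z$ in the same class, define
$$
p_{uv}(b,y)=\Pr[u\in X,\ v\notin X,\ b(X)=b,\ Y=y\mid\omega],\qquad D_{uv}(\omega)=\mathrm{hel}(p_{uv},p_{vu}).
$$
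Put $D_{uv}=0$ if the batch is void or if $u$ or $v$ lies in $Z$. We always have $D_{uv}\le1$. If $u$ and $v$ have the same type, then $p_{uv}=p_{vu}$.

Let $K_0=\lceil8\ln(2\cdot c!)\rceil$.

**Lemma 3.** *If $\Pi$ is a grouping with $\mathrm{ex}(\Pi)\ge K_0$, then some class contains items $u,v$ with*
$$
\mathbb E_\omega D_{uv}(\omega)=\Omega\big(1/(T_0L^3)\big).
$$

*Proof.* Write $K=\mathrm{ex}(\Pi)$.

*Step 1: a random pool carries information beyond $b$.* Obtain $\mathbf x'$ from $\mathbf x$ by permuting each class independently and uniformly. Then $\mathbf x'$ is uniform on at least $2^K$ labellings. To see this, insert the types of each class in order of decreasing frequency, and use $\binom{s+s'}{s'}\ge2^{s'}$ for $s\ge s'$.

With probability at least $2/3$, the reference decoder determines $\mathbf x'$ up to $c!$ possibilities. Hence
$$
I(\mathbf x';\text{outcomes}\mid\text{matrix})\ge\tfrac23K\ln2-\ln(2\cdot c!)\ge K/3.
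$$
The left side is at most the sum of the corresponding quantities for the single tests. The type counts of $\mathbf x'$ in a fixed pool have the same law as those of $\mathbf x$ in a uniform pool with the same class counts. Therefore
$$
\mathbb E_{\ell\sim\nu}\,I(X;Y\mid b(X))\ge\frac K{3T_0}.\tag{6}
$$
Here $X$ is a uniform $\ell'$-subset, and $Y$ is the outcome under $\mathbf x$ of the pool formed from $X$ as in Definition 1.

*Step 2: the information is divided among pairs.* Fix $\ell$. List $X$ in uniformly random order as $U_{\ell'},\dots,U_1$, and let $Z_j=\{U_{\ell'},\dots,U_{j+1}\}$. The chain rule gives
$$
I(X;Y\mid b)=\sum_{j=1}^{\ell'}I(U_j;Y\mid Z_j,b).\tag{7}
$$

Condition on $Z_j=Z$ and on $b$. Put $B=X\setminus Z$, $C'=C\setminus Z$ and $b'_C=|B\cap C|$. The item $U_j$ lies in $C$ with probability $b'_C/j$, whatever $B$ is, so its class is independent of $Y$. Given that its class is $C$, it is uniform on $C'$. Given $U_j=u$, the law of $Y$ is its law given $u\in B$, which we call $P_u$. By the uniform case of Lemma 1, the conditional information is at most
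$$
(2+\ln N)\sum_C\frac{b'_C}{j\,|C'|^2}\sum_{u,v\in C'}\mathrm{hel}(P_u,P_v).
$$
Classes with $b'_C=0$ are omitted.

Let $\theta=\Pr[v\notin B\mid u\in B]$, which is symmetric in $u$ and $v$. Let $P_{uv}$ be the law of $Y$ given $u\in B$ and $v\notin B$. The mixtures $P_u$ and $P_v$ share a component of weight $1-\theta$, namely the law given $u,v\in B$. Convexity gives
$$
\mathrm{hel}(P_u,P_v)\le\theta\,\mathrm{hel}(P_{uv},P_{vu}).
$$
Moreover $\theta b'_C/|C'|=\Pr[u\in B,v\notin B\mid Z,b]$. The average over $b$ of this probability times $\mathrm{hel}(P_{uv},P_{vu})$ is exactly $D_{uv}(\ell,j,Z)$.

A batch chooses $j$ with probability $\Omega(1/(jL))$. So (6) and (7) yield
$$
\frac K{T_0}\le O(L^2)\,\mathbb E_\omega\sum_C\frac1{|C\setminus Z|}\sum_{u,v\in C\setminus Z}D_{uv}(\omega),\tag{8}
$$
where void batches and classes with $C\subseteq Z$ contribute zero.

*Step 3: one pair has a large share.* If $|C|\le8(A+2)L$, then $1/|C\setminus Z|=O(L/|C|)$ whenever $C\setminus Z$ is nonempty.

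For a larger class, recall that $|Z|\le N/2$. Hoeffding's inequality for sampling without replacement gives $|C\setminus Z|\ge|C|/4$, except with probability $e^{-|C|/8}\le T^{-A-2}$. The term of $C$ in (8) never exceeds $N\le T^A$. So the exceptional events contribute $O(L^2/T^2)=o(1/T_0)$ to the right side of (8). Thus
$$
\frac K{T_0}\le O(L^3)\sum_C\frac1{|C|}\sum_{u,v\in C}\mathbb E D_{uv}.
$$
Only pairs of different types contribute, and $C$ has at most $2|C|\,\mathrm{ex}(C)$ such ordered pairs. The right side is therefore at most $O(L^3)\,K\max_{u,v}\mathbb ED_{uv}$. ∎

## IV. Classification of a small population

**Theorem 3.** *Assume (5), and suppose that a scheme for $N$ items has $T_0\le T$ tests and error $1/3$. Then there is a scheme for $N$ items with $O(T_0L^6)$ tests, error $T^{-2}$ and decoding time $T^{O(1)}$.*

The four subsections below prove this theorem.

### A. Encoding procedure

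Let $M$ be the least power of two with $M\ge A_1T_0L^5$. For each $i=0,\dots,\log_2M$, generate $M/2^i$ batches of length $2^i$. Add $\lceil A_2T_0L\rceil$ *selection tests*, each a uniform pool whose size is drawn from $\nu$. All batches and selection tests are independent.

There are $O(T_0L^6)$ tests, and at most $2M\le2T^2$ batches.

### B. Decoding procedure

Consider a partition $\Pi$ with at most $c+1$ classes, a non-void batch, and distinct items $u,v\notin Z$ in one class. A *description* specifies the following data:

- the profile;
- the class that contains each type;
- the types of $u$ and $v$;
- the type counts of $Z$.

There are at most $O((k+1)^{2c})\le T^{4c+1}$ descriptions. We keep those that can be realized with the known values of $|C|$ and $|C\cap Z|$. Each gives functions $\hat p_{uv}$ and $\hat p_{vu}$ by the formula in Section III. If $\Pi$ is a grouping, the true description gives $p_{uv}$ and $p_{vu}$.

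For a given description, a test with data $(b,y)$ receives the factor
$$
\frac{2\hat p_{uv}(b,y)}{\hat p_{uv}(b,y)+\hat p_{vu}(b,y)}\qquad\text{if }u\in X\text{ and }v\notin X.
$$
It receives the symmetric factor if $v\in X$ and $u\notin X$. In all other cases, or if the denominator is zero, its factor is $1$. Let $\Lambda$ be the product of the factors over the batch.

The batch *separates* $u$ and $v$ if $\Lambda\ge T^{4c+4}$ for some description. Let $s_\Pi(u,v)$ be the number of batches that separate them. Put $\tau_i=4^i\cdot6(A+3)L$ for $0\le i\le c+1$.

**Algorithm 1: classification of $N$ items.**

1. Start with the partition $\{[N]\}$.
2. Perform $c$ rounds. In each round, take every partition $\Pi$ produced by the preceding round, every $v\in[N]$ and every $i\in\{0,\dots,c+1\}$. Let $C$ be the class of $v$. If $\{u\in C\setminus\{v\}:s_\Pi(u,v)\ge\tau_i\}$ is nonempty, produce a new partition by splitting this set off from $C$.
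3. For every partition produced, including the first, list all admissible labellings obtained by giving each class one type and then changing fewer than $K_0$ entries.
4. Return the listed labelling with the largest likelihood on the selection tests.

### C. Correctness of the decoding procedure

Fix $\mathbf x$. It has $O(1)$ groupings, and these do not depend on the tests. Let $\Pi$ be one with $\mathrm{ex}(\Pi)\ge K_0$.

*Items of the same type.* Here $p_{uv}=p_{vu}$, so each factor has conditional mean $1$ given $\omega$, under every description. Markov's inequality gives
$$
\mathbb E\,s_\Pi(u,v)\le2T^2\cdot T^{4c+1}\cdot T^{-4c-4}\le1.
$$

*The pair from Lemma 3.* Use the true description, and abbreviate $p=p_{uv}$, $p'=p_{vu}$ and $D=D_{uv}(\omega)$. Given $\omega$, the inverse square root of one factor has mean
$$
1-\sum_{b,y}(p+p')+\sum_{b,y}(\sqrt p+\sqrt{p'})\sqrt{\frac{p+p'}2}\ \le\ 1-\frac D4.
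$$
The inequality is the arithmetic–geometric mean inequality for $(\sqrt p+\sqrt{p'})^2/2$ and $p+p'$.

A batch of length $m$ therefore fails to separate the pair with probability at most $T^{2c+2}e^{-mD/4}$. This is below $1/2$ when $mD\ge\gamma$, where $\gamma=(8c+8)L+4$.

If $D\ge\gamma/M$, the least $i$ with $2^iD\ge\gamma$ satisfies $2^i\le\min\{M,2\gamma/D\}$. Hence
$$
\mathbb E\,s_\Pi(u,v)\ge\frac12\sum_i\frac M{2^i}\Pr[2^iD\ge\gamma]\ge\frac{M\,\mathbb ED-\gamma}{4\gamma}.
$$
By Lemma 3, this is at least $2\tau_{c+1}$ if $A_1$ is large enough.

*Splitting a class.* Keep this $v$, and let $u$ range over $C\setminus\{v\}$. By symmetry, $\mathbb E\,s_\Pi(u,v)$ depends only on the type of $u$, so it takes at most $c+1$ values. One of the $c+2$ disjoint intervals $(\tau_i/2,2\tau_i)$ contains none of them.

Each $s_\Pi(u,v)$ is a sum of independent indicators. By the Chernoff bounds, it lies on the same side of this $\tau_i$ as its mean, except with probability $e^{-\tau_i/6}\le T^{-A-3}$.

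With probability $1-O(T^{-3})$, this holds for all $u$ and all groupings of excess at least $K_0$. The set split off is then a union of complete types. It includes the partner of $v$ from Lemma 3 and excludes the type of $v$. So the algorithm refines each such grouping to a strictly finer grouping.

A grouping with $c+1$ classes has excess zero. Within $c$ rounds the algorithm therefore reaches a grouping of excess below $K_0$, and Step 3 lists $\mathbf x$.

*Selection.* Let $\mathbf x'$ be admissible and not equivalent to $\mathbf x$. Let $D(\mathbf x,\mathbf x')$ be the mean of $\mathrm{hel}$ between their outcome laws on a selection test.

Under the reference scheme, the two joint laws of the matrix and the outcomes have total variation distance at least $1/3$. Subadditivity gives $T_0D(\mathbf x,\mathbf x')\ge1/9$. By the Bhattacharyya bound, $\mathbf x'$ ties or beats $\mathbf x$ in Step 4 with probability at most $T^{-A_2/18}$.

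The list has $N^{O(1)}$ members and is independent of the selection tests. For large $A_2$, the total error is at most $T^{-2}$.

### D. Decoding complexity

There are $N^{O(1)}$ partitions, pairs and listed labellings, and $T^{O(1)}$ tests and descriptions. A value $\hat p_{uv}(b,y)$ is a sum of at most $(k+1)^c$ products of a hypergeometric probability and an entry of $W$. The total time is $T^{O(1)}$, which proves Theorem 3. ∎

## V. Identification of the active items at capacity

Let $\varphi:[n]\to[N]$ be computable in time $T^{O(1)}$. We call $\varphi(j)$ the *bucket* of item $j$.

**Theorem 4.** *Assume (5), $R\ge1/T$ and $0<\varepsilon<1/10$. There is a random matrix with*
$$
(1+O(\varepsilon))\frac{\ln n}R+O\!\left(\frac{L^3}R\right)
$$
*rows, where the first implied constant is absolute, that has the following property. Let $\mathbf x$ be admissible, with its active items in distinct buckets. Given these buckets and their types, a decoder recovers $\mathbf x$ with probability at least $1-T^{-2}$ in time $|\mathcal Y|T^{O(1)}$. Each column is generated in time $T^{O(1)}$ from a table of size $T^{O(1)}$.*

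### A. Encoding procedure

The quantities $F(S)$ are linear in $\mu$. They depend on $(\kappa,S)$ only through $\kappa$ and the type counts of $S$. By compactness and Carathéodory's theorem, the maximum in (1) is attained by a law $\mu$ with at most $(k+1)^{2c}+1$ atoms. Fix this $\mu$.

Put $\rho=1-\varepsilon$. Let $g=O(L)$ be the least integer with $\rho^{g-1}\le\varepsilon R$. A *delay* is a random $\Delta\in\{0,\dots,g-1\}$ with $\Pr[\Delta\ge i]=\rho^i$ for $0\le i<g$. It satisfies
$$
\Pr[\Delta=i]\ge\rho\Pr[\Delta=i-1]\quad(1\le i<g),\qquad\Pr[\Delta=g-1]\le\varepsilon R.\tag{9}
$$

Let $q$ be the least power of two with $\ln q\ge A_3L$, and let $r=\lceil A_4L\rceil$. Take a Reed–Solomon code over $\mathbb F_q$ of length $r$ and dimension $\lceil(1-5\varepsilon)r\rceil$. It corrects $2\varepsilon r$ errors.

Cut the binary name of each item into $m$ *chunks*, each a message of this code, where
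$$
m\le\frac{\ln n+1}{(1-5\varepsilon)r\ln q}+1.
$$
Chunks with an index outside $[m]$ are defined to be zero.

The tests are arranged in *slots* $s=2-g,\dots,m$ and *lanes* $1,\dots,r$. Each slot has
$$
w=\left\lceil\frac{(1+2\varepsilon)\ln q}{\rho^2R}\right\rceil
$$
tests in each lane. A test in slot $s$ and lane $l$ is generated as follows, independently of all other tests.

1. Draw $p\sim\mu$.
2. For each bucket $u$, draw an independent delay $\Delta_u$ and independent Bernoulli$(p)$ bits $\xi_u(\alpha)$ for $\alpha\in\mathbb F_q$.
3. For an item in bucket $u$, let $\alpha$ be symbol $l$ of the codeword of its chunk $s+\Delta_u$. Include the item exactly when $\xi_u(\alpha)=1$.

Since $R\le1$, we have $w\le(1+3\varepsilon)(\ln q)/(\rho^2R)$. Also $gr\ln q=O(L^3)$. The number of tests is $(m+g-1)rw$, which gives the bound in Theorem 4.

### B. Decoding procedure

Identify $V$ with the set of active buckets. The decoder keeps a *front* $f_u\in[m+1]$ for each $u\in V$, meaning that it has recovered the chunks of $u$ with index below $f_u$. Let $S=\{u:f_u\le m\}$ be the set of unfinished buckets.

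In a test of slot $s$, call $u\in V$ *unknown* if $u\in S$ and $s+\Delta_u\ge f_u$, and *known* otherwise. For a known $u$, the decoder can compute whether its active item is in the pool. The buckets $u\in S$ are unknown independently, with probabilities
$$
z_u(s)=\Pr[\Delta\ge f_u-s].
$$

For $z\in[0,1]^S$, let $\bar F(z)=\mathbb E\,F(E)$, where $E\subseteq S$ contains each $u$ independently with probability $z_u$. The function $\bar F$ is multilinear. By the chain rule for mutual information,
$$
\partial_u\bar F(z)=\mathbb E_E\,I\big(\xi_u;Y\mid\xi_{V\setminus(E\cup\{u\})},p\big)\in[0,\ln2].\tag{10}
$$
The information available about the next chunk of $u$ is measured by
$$
G_u=\sum_{i=0}^{g-1}\Pr[\Delta=i]\;\partial_u\bar F\big(z(f_u-i)\big).
$$

**Algorithm 2: recovery of the names.** Set every $f_u=1$. While $S\ne\emptyset$, perform the following steps.

1. Choose $u\in S$ with the largest $G_u$, breaking ties by a fixed rule.
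2. In each lane, take the tests with $s+\Delta_u=f_u$. For each such test, let $\Sigma$ consist of $p$, the set of known buckets and their bits. Choose the symbol $\alpha$ that maximizes
$$
\mathrm{score}(\alpha)=\sum_{\text{these tests}}\ln\frac{\Pr[Y\mid\xi_u=\xi_u(\alpha),\Sigma]}{\Pr[Y\mid\Sigma]}.
$$
The probabilities treat the unknown bits as independent Bernoulli$(p)$ variables.
3. Decode the resulting $r$ symbols to obtain chunk $f_u$, and increase $f_u$ by one.

### C. Correctness of the decoding procedure

We first show that some chunk can always be decoded.

**Lemma 4.** *For any fronts with $S\ne\emptyset$, some $u\in S$ has $G_u\ge\rho^2R$.*

*Proof.* The bits are independent given $p$. Conditioning on more of the other bits can therefore only increase the information in (10). So $\partial_u\bar F$ is nonincreasing in every coordinate.

As $s$ runs through the integers, $z(s)$ increases from the zero vector to the all-one vector. Hence
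$$
|S|R\le F(S)=\sum_s\big[\bar F(z(s+1))-\bar F(z(s))\big]\le\sum_{u\in S}\sum_s\big(z_u(s+1)-z_u(s)\big)\,\partial_u\bar F(z(s)).
$$
Substitute $i=f_u-s$. The inner sum becomes
$$
\sum_{i=1}^{g}\Pr[\Delta=i-1]\,\partial_u\bar F(z(f_u-i)).
$$
By (9) and (10), this is at most $G_u/\rho+\varepsilon R$. So some $u$ has $G_u\ge\rho(1-\varepsilon)R$. ∎

The order of the steps depends only on the buckets and their types. It is therefore enough to bound the failure probability of each step when it is supplied with the true earlier chunks.

Fix a step and a lane. The score of the true symbol is a sum of independent terms, one for each of the $gw\le T^2$ tests in slots $f_u-g+1,\dots,f_u$. A test that does not carry the chunk contributes zero. By (10) and Lemma 4, the mean of the score is
$$
wG_u\ge(1+2\varepsilon)\ln q.
$$

Apply (3) conditionally on $\Sigma$, with $M=2$ and $\eta=T^{-2}$. It bounds the variance of the score by $O(L)\,wG_u+1$, with an absolute implied constant. By Chebyshev's inequality, the score is at most $(1+\varepsilon)\ln q$ with probability $O(L/(\varepsilon^2\ln q))$. For large $A_3$ this is at most $\varepsilon/2$.

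For a false symbol $\alpha$, the bits $\xi_u(\alpha)$ are independent of the outcomes, the delays and the known bits, given the values of $p$. Hence $\mathbb E\,e^{\mathrm{score}(\alpha)}=1$. The probability that some false symbol scores at least $(1+\varepsilon)\ln q$ is at most $q^{-\varepsilon}\le\varepsilon/2$.

Each lane thus errs with probability at most $\varepsilon$, and the lanes are independent. By Hoeffding's inequality, more than $2\varepsilon r$ lanes err with probability at most $e^{-2\varepsilon^2r}$. There are at most $km\le T^4$ steps. For large $A_4$, the total error is at most $T^{-2}$.

### D. Decoding complexity

The table has $O(Nq)$ entries for each test, so it has size $T^{O(1)}$. A column is obtained by encoding one name and reading the table.

The information in (10) depends on $E$ only through its type counts. Their joint law is a product of $c$ laws, each obtained by convolving Bernoulli variables. Given these counts and $p$, every probability that the decoder needs is a sum of $k^{O(1)}$ terms formed from binomial probabilities and entries of $W$. Averaging over the atoms of $\mu$ and over $\mathcal Y$ gives $G_u$ in time $|\mathcal Y|T^{O(1)}$.

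Step 2 tries $q=T^{O(1)}$ symbols, and there are at most $T^4$ steps. This proves Theorem 4. ∎

## VI. Classification of all items

### A. Arbitrary models

*Proof of Theorem 1.* We may assume that $\varepsilon$ is small, and rescale it at the end. Lemma 2 gives (5) for large $T$ and $A\ge6$. If $n\le T^A$, then $N=n$ and Theorem 3 is enough.

Suppose that $n>T^A$. Since $k\le T^2$, inequality (4) shows that, for $A$ large enough in terms of $\varepsilon$,
$$
R\ge(1-\varepsilon)(1-\delta)\frac{\ln n}T\ge\frac1T.\tag{11}
$$

Let $\varphi$ be a uniformly random $\mathbb F_2$-linear map from the binary names to strings of $\lfloor\log_2N\rfloor$ bits, viewed as elements of $[N]$. Some two active items collide with probability at most $k^2/N\le T^{-2}$. If none do, give each bucket the type of its active item, or type $0$ if it has none. This labelling of $[N]$ is admissible.

Stack two independent matrices. The first is the matrix of Theorem 3, with each bucket replaced by all of its items. The second is the matrix of Theorem 4. Neither depends on any outcome.

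Negative items have no effect on outcomes, so Algorithm 1 recovers the bucket labelling up to an element of $\Gamma$. Applying that element to $\mathbf x$ gives an admissible labelling with the same outcome laws. Algorithm 2 recovers this labelling.

The total error is at most $3T^{-2}\le1/T$. The number of tests follows from Theorems 3 and 4 and from (11).

Finally, a scheme for $n$ items is also a scheme for $N$ items, since the other items can be taken to be negative. So $T_0=T$ is always allowed. ∎

### B. Defectives and inhibitors

Under an inhibitor rule, turning defectives into inhibitors is at least as visible, up to a constant factor, as removing them. This makes a small population cheap to classify.

**Lemma 5.** *Assume (5) and $R\ge1/T$. If the model is an inhibitor rule or $c=1$, then there is a scheme for $N$ items with $O(L^2/R)$ tests and error $1/3$.*

*Proof.* For each test, draw $p$ from the optimal law $\mu$ and include each item independently with probability $p$. Decode by maximum likelihood.

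Let $\mathbf x$ and $\mathbf x'$ be admissible and differ in $s\ge1$ entries. Let $D$ be the mean of $\mathrm{hel}$ between their outcome laws on one test. There are types $i\ne i'$ and a set $S$ of at least $s/6$ items that have type $i$ in $\mathbf x$ and type $i'$ in $\mathbf x'$. Since $D$ is symmetric in the two labellings, we may assume that $i'=0$ or $(i,i')=(1,2)$.

Condition on $p$ and on the pool outside $S$. Let $U$ be the number of items of $S$ in the pool, and let $U'$ be a conditionally independent copy. Write $P_U$ and $P'_U$ for the outcome laws under $\mathbf x$ and $\mathbf x'$. We claim that
$$
\mathrm{hel}(P_U,P_{U'})\le3\,\mathrm{hel}(P_U,P'_U)+3\,\mathrm{hel}(P_{U'},P'_{U'}).\tag{12}
$$

If $i'=0$, then $P'_U=P'_{U'}$, and (12) follows from the triangle inequality.

If $(i,i')=(1,2)$, write the two probabilities of a positive outcome as $\sin^2\alpha_U$ and $\sin^2\alpha'_U$, with angles in $[0,\pi/2]$. For Bernoulli laws, $\mathrm{hel}$ lies between $8/\pi^2$ and $1$ times the squared difference of the angles. Since $\alpha_U$ is nondecreasing in $U$ and $\alpha'_U$ is nonincreasing,
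$$
|\alpha_U-\alpha_{U'}|\le|(\alpha_U-\alpha'_U)-(\alpha_{U'}-\alpha'_{U'})|.
$$
Squaring gives (12), because $\pi^2/4<3$.

Apply (2) with $\eta=R/2$, use (12), and average over the conditioning. We obtain
$$
|S|R\le F(S)\le O(L)\,D+R/2.
$$
Hence $D=\Omega(sR/L)$. At most $(2N)^s$ labellings differ from the true one in $s$ entries. With $T_0$ tests, the Bhattacharyya bound gives error at most
$$
\sum_{s\ge1}(2N)^s\exp\big(-\Omega(T_0sR/L)\big).
$$
This is at most $1/3$ for a suitable $T_0=O(L^2/R)$. ∎

*Proof of Theorem 2.* If $n\le T^A$, take $T_0=T$ in Theorem 1 and note that $\log n=O(L)$. Otherwise Lemma 5 and (11) allow $T_0=\min\{T,O(TL^2/\log n)\}$. In both cases $T_0L^6=O(TL^8/\log n)$. ∎

*Proof of Corollary 1.* Take a profile with $k$ active items and $S=V$ in (1). This gives $kR\le c\ln(k+1)$, so $k=O(R^{-2})=n^{o(1)}$. The lower bound now follows from (4).

For the upper bound, put $T=\lceil(\ln n)/R\rceil$ and $N=T^6$. Then (5) holds for large $n$, and we have $R\ge1/T$ and $L^8=o(\log n)$. Lemma 5 supplies a reference scheme with $T_0=O(L^2/R)\le T$ tests.

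Combine Theorems 3 and 4 as in the proof of Theorem 1. The resulting scheme has error $1/T$ and
$$
(1+O(\varepsilon))\frac{\ln n}R+O\!\left(\frac{L^8}R\right)
$$
tests. The second term is $o((\ln n)/R)$. Rescaling $\varepsilon$ completes the proof. ∎

## VII. Conclusion

For small-error non-adaptive classification with a bounded number of item types, polynomial-time decoding costs at most a factor $O(\log^6T)$ in the number of tests, whatever the rule that maps counts to outcomes. For inhibitor rules with vanishing error and $\log T=o((\log n)^{1/8})$, the factor is $1+\varepsilon$. The exponent of the decoding time grows with $c$ and $1/\varepsilon$, so the schemes establish what is possible and are not tuned for practice.

Three questions remain open in this setting. The first is whether a constant factor suffices for every model when $k$ is polynomial in $n$. The second is what happens when the number of bundles, and hence of types, grows. The third is whether a comparably general statement holds for zero-error schemes with adversarial errors.
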